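# Competing with the Best Expert in an Independent Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd of $n$ Bayesian experts with conditionally independent signals forecasts a binary event. An aggregator sees the forecasts, but knows neither the prior nor which expert is best. We determine, asymptotically, how close she can come to the best expert under square loss. She can always secure a share $(8+o(1))/\log^2 n$ of his gain over the constant forecast $\frac12$, and no more. Averaging secures at most $2/n$. Her minimal regret against him is $\frac14-(\pi^2+o(1))(\log\log n/\log n)^2$. If his loss is at most a small $\eta$, her minimal loss climbs a staircase $0,\ \frac18,\ 3-2\sqrt2,\ \frac{25}{128},\dots$, taking one step each time $n$ passes a power of $1/\eta$.

## 1 Introduction

Suppose a forecasting platform collects a thousand probabilities for one event. Most contributors know little, one of them may know a great deal, and nobody has a track record. Averaging dilutes the good forecast a thousandfold. Following the boldest forecast is no remedy, since among a thousand honest forecasters a few will be bold and wrong. The same difficulty faces anyone who solicits opinions widely in the hope of reaching one person who knows the answer.

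Arieli, Babichenko and Smorodinsky (2018), henceforth ABS, introduced a worst-case framework for such one-shot problems. Their main benchmark is an omniscient expert who sees all the signals, but they also discuss the more modest goal of matching the *best single expert*. They report that the regret against him is at most $0.026$ for two conditionally independent experts. They observe that it vanishes for any number of i.i.d. experts, and they pose the correlated case as an open problem.

We ask about a case that they do not raise: many independent experts of *unequal* quality. Their impossibility theorem for large crowds does not answer this question. It uses identical and nearly ignorant experts, and the aggregator matches the best of them by copying anyone. We make the question precise in three ways.

- What share of the best expert's gain can the aggregator secure, however small that gain is?
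- If some expert is nearly infallible, how large a crowd does it take to hide him?
- What is the minimal regret against the best expert?

### 1.1 Our Contribution

Theorem 1 shows that the optimal share is $(8+o(1))/\log^2 n$, whereas averaging and copying a random expert guarantee only a share of order $1/n$. The optimum is approached by the *tail scheme*. This scheme corrects the average by the difference between the scales of the upper and lower tails of the crowd's forecasts.

We then assume that some expert has loss at most $\eta$. An infallible expert cannot be hidden, because a forecast of $0$ or $1$ is always right. Theorem 2 shows that a nearly infallible one can. If $\eta^{-(k-1)}\ll n\ll\eta^{-k}$, the minimal loss converges to an explicit constant $v_k$. These constants start at $v_1=0$ and $v_2=\frac18$, and they tend to $\frac14$.

Finally, Theorem 3 shows that the minimal regret is $\frac14-(\pi^2+o(1))(\log\log n/\log n)^2$. Thus, once experts may differ, the limiting regret of $\frac14$ that ABS found against the omniscient expert holds even against a single member of the crowd. It is approached far more slowly: against the omniscient expert, the regret is within $3\sqrt{\log n/n}$ of $\frac14$.

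### 1.2 Related Literature

Much of the work following ABS concerns two experts and the omniscient benchmark. Guo et al. (2025) and Chen, Peng and Tang (2026) give nearly optimal schemes for conditionally independent signals. For many experts, Neyman and Roughgarden (2022) introduced a share criterion similar to ours. They compare with the omniscient expert under a substitutes condition, and their optimal share is of order $1/n$.

The best expert is the standard benchmark in repeated prediction, where past outcomes reveal who he is (Cesa-Bianchi and Lugosi, 2006). In one-shot problems, de Oliveira, Ishii and Lin (2026) study the converse of our situation: each source is understood, but the correlation is unknown. Prelec, Seung and McCoy (2017) and Chen, Mueller-Frank and Pai (2021) overcome an unknown prior by also eliciting beliefs about others.

Our lower bounds build on the chain of i.i.d. structures in ABS, whose first link also appears in Prelec et al. (2017). We add a way to hide a superior expert in such a chain. The weights that we put on the chain follow the logic of the van Trees inequality, and $\pi^2$ arises as it does for a bounded normal mean (Bickel, 1981). The tail scheme uses the classical exponential Orlicz norm.

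## 2 Model

The state is $\omega\in\{0,1\}$, with prior $\mu=\mathbf P(\omega=1)\in(0,1)$. Expert $i$ observes a signal $s_i$ and forecasts $x_i=\mathbf P(\omega=1\mid s_i)$. Let $\mathcal{CI}_n$ be the class of information structures $\mathbf P$ in which $s_1,\dots,s_n$ are independent given $\omega$.

An *aggregation scheme* is a measurable map $f:[0,1]^n\to[0,1]$. Real-valued formulas are understood to be truncated to $[0,1]$, which can only help. The *loss* and *gain* of $f$ are
$$\ell(f,\mathbf P)=\mathbb E(f(x)-\omega)^2,\qquad G(f,\mathbf P)=1-4\ell(f,\mathbf P).$$
The constant forecast $\frac12$ has gain $0$ and a perfect forecast has gain $1$. The best expert's loss and gain are
$$\ell_*(\mathbf P)=\min_i\mathbb E[x_i(1-x_i)],\qquad G_*(\mathbf P)=\max_i\mathbb E(2x_i-1)^2 .$$
With $\mathbf P$ ranging over $\mathcal{CI}_n$, our three questions concern
$$S_n=\sup_f\inf_{G_*(\mathbf P)>0}\frac{G(f,\mathbf P)}{G_*(\mathbf P)},\qquad W_n(\eta)=\inf_f\sup_{\ell_*(\mathbf P)\le\eta}\ell(f,\mathbf P),$$
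$$R_n=\inf_f\sup_{\mathbf P}\,[\ell(f,\mathbf P)-\ell_*(\mathbf P)].$$

We write $\mathbb E_0,\mathbb E_1$ for expectation given the state, $\bar x$ for the average forecast, and $t^+=\max(t,0)$. Logarithms are natural. Asymptotic notation refers to $n\to\infty$ and is uniform over information structures.

**Lemma 1.** *Let $\nu_i$ be the law of $x_i$. Its laws in states $1$ and $0$ are*
$$\nu_i^1(dx)=\frac{x}{\mu}\,\nu_i(dx),\qquad \nu_i^0(dx)=\frac{1-x}{1-\mu}\,\nu_i(dx),\tag{1}$$
*and $\nu_i^1$ stochastically dominates $\nu_i^0$. With $r=\sum_i\operatorname{Var}(x_i)/(n\mu(1-\mu))\in[0,1]$,*
$$\bar x=\mu+r(\omega-\mu)+\xi,\qquad \mathbb E[\xi\mid\omega]=0,\qquad \mathbb E\xi^2\le r\mu(1-\mu)/n.$$

*Proof.* Formula (1) is Bayes' rule, and its likelihood ratio is increasing. It gives $\mathbb E_1x_i=\mu+\operatorname{Var}(x_i)/\mu$ and $\mathbb E_0x_i=\mu-\operatorname{Var}(x_i)/(1-\mu)$. By conditional independence, $\mathbb E\xi^2=n^{-2}\sum_i\mathbb E\operatorname{Var}(x_i\mid\omega)\le n^{-2}\sum_i\operatorname{Var}(x_i)$. ∎

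Conversely, every law on $[0,1]$ with mean $\mu$ is the law of a forecast: use (1) to generate the signal. This is the splitting lemma of Aumann and Maschler (1995).

## 3 Hiding an Expert in a Crowd

All three lower bounds use one construction.

**Definition.** Let $0<\zeta\le1$. A *$\zeta$-ladder* is a sequence of measures $m_0,\dots,m_k$ on $(0,1)$, with total masses $Z_j\in[1,1+\zeta]$, such that $m_j(dx)=\frac{x}{1-x}m_{j-1}(dx)$. For $1\le j\le k$, *rung $j$* is the conditionally i.i.d. structure $I_j$ with prior $\mu_j=Z_j/(Z_{j-1}+Z_j)$ and signal law $m_{j-1}/Z_{j-1}$ in state $0$ and $m_j/Z_j$ in state $1$.

On every rung, the signal $x$ induces the forecast $x$. Also $|2\mu_j-1|\le\zeta/2$, and the unconditional law of a forecast is at least $(m_{j-1}+m_j)/4$. State $1$ of each rung looks exactly like state $0$ of the next.

For $q=(q_0,\dots,q_k)$ define
$$C_j(q)=\tfrac12q_{j-1}^2+\tfrac12(1-q_j)^2,\qquad v_k=\min_{q\in[0,1]^{k+1}}\ \max_{1\le j\le k}C_j(q).$$

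**Lemma 2.** *For every $\zeta$-ladder and scheme $f$ there is $q\in[0,1]^{k+1}$ with $\ell(f,I_j)\ge C_j(q)-\zeta/4$ for all $j$. Moreover, for every $q$ and all reals $g_0,\dots,g_{k+1}$ with $g_0=g_{k+1}=0$,*
$$\sum_{j=1}^kg_j^2\,(1-4C_j(q))\le\sum_{j=0}^k(g_{j+1}-g_j)^2.\tag{2}$$

*Proof.* Let $q_j$ be the mean of $f$ under $(m_j/Z_j)^{\otimes n}$. By Jensen's inequality,
$$\ell(f,I_j)\ge(1-\mu_j)q_{j-1}^2+\mu_j(1-q_j)^2\ge C_j(q)-\zeta/4.$$
With $u_j=2q_j-1$, the left side of (2) equals
$$\sum_{j=0}^k\Big[u_j(g_j^2-g_{j+1}^2)-\tfrac12u_j^2(g_j^2+g_{j+1}^2)\Big].$$
Put $t=u_j(g_j+g_{j+1})$. The $j$th term is at most $t(g_j-g_{j+1})-t^2/4\le(g_j-g_{j+1})^2$. ∎

Although its experts are identical, a rung can be written as a lottery over structures in which they are not.

**Lemma 3.** *Let $\alpha<\mu_j<\beta$, and suppose that on rung $j$ each of the events $x_1\le\alpha$ and $x_1\ge\beta$ has probability at least $p>0$. For every $f$ there is $\mathbf P\in\mathcal{CI}_n$ with prior $\mu_j$ in which some expert never forecasts in $(\alpha,\beta)$, and*
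$$\ell(f,\mathbf P)\ge\ell(f,I_j)-e^{-np}.$$

*Proof.* Let $\nu$ be the law of $x_1$. Let $\gamma$ be the mixture of $\nu(\cdot\mid x\le\alpha)$ and $\nu(\cdot\mid x\ge\beta)$ that has mean $\mu_j$. Then $p\gamma\le\nu$, so $\gamma'=(\nu-p\gamma)/(1-p)$ is also a law with mean $\mu_j$.

Independently give each expert the forecast law $\gamma$ with probability $p$, and $\gamma'$ otherwise. Each assignment defines a structure in $\mathcal{CI}_n$. Since (1) is linear in the forecast law, the average loss over assignments is $\ell(f,I_j)$. The assignment in which nobody receives $\gamma$ contributes at most $(1-p)^n\le e^{-np}$ to this average. ∎

## 4 The Aggregator's Share

### 4.1 Naive aggregation schemes

**The average.** Let $\mu=\frac12$, let one expert know the state, and let the others know nothing. Then $G_*=1$, while $\bar x$ gains $2/n-1/n^2$. Copying a random expert gains $1/n$.

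**The most extreme forecast.** Let $\mu=\frac12$, and let each expert forecast $0.9$ with probability $\frac15$ and $0.4$ otherwise. In a large crowd someone is likely to say $0.9$ in either state. The loss of following him tends to $0.41$, so the gain is negative.

### 4.2 Optimal aggregation

These examples suggest attending both to how extreme the outlying forecasts are and to how many of them there are. Put
$$y_i=2x_i-1,\qquad \lambda=\sqrt{\log n},\qquad L=\log n+\lambda,$$
and define the upper and lower *tail scales*
$$U(y)=\inf\Big\{u>0:\ \sum_{i=1}^n e^{y_i^+/u}\le e^L\Big\},\qquad D(y)=U(-y).$$
For $0<c<2$, the *tail scheme* is
$$f_c(x)=\bar x+\frac c2\,\big(U(y)-D(y)\big).$$

**Theorem 1.** *We have $S_n=(8+o(1))/\log^2n$. For each $c\in(0,2)$ and all large $n$, the tail scheme satisfies $G(f_c,\mathbf P)\ge 2c^2G_*(\mathbf P)/L^2$ for every $\mathbf P\in\mathcal{CI}_n$.*

The idea is as follows. Passing from state $0$ to state $1$ multiplies the frequency of a report $y$ by about $e^{2y}$. This raises $U$ by about $2U^2$ and lowers $D$ by about $2D^2$. The correction therefore earns $2c(U^2+D^2)$ and costs $c^2(U-D)^2$, which leaves $8UD$ at $c=2$. Meanwhile all reports lie in $[-LD,LU]$, and a mean-zero variable in that interval has variance at most $L^2UD$.

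We record the properties of $U$ that make this rigorous. It is nondecreasing. It is subadditive, being the gauge of a convex set. On $[-1,1]^n$ it satisfies $y_i^+/L\le U(y)\le1/\lambda$. Let $y^{i\to z}$ denote $y$ with its $i$th coordinate replaced by $z$. For large $n$, subadditivity gives
$$U(y^{i\to z})\le U(y)+\frac{|z|}{\log(e^L-n+1)}\le U(y)+\frac{2|z|}{L}.\tag{3}$$
The main property is the following inequality, proved in Appendix A.

**Lemma 4.** *Uniformly over $y\in[-1,1]^n$ and $z\in[-1,1]$,*
$$\Gamma(y):=\sum_i(y_i-z)^+\big(U(y)-U(y^{i\to z})\big)\ \ge\ (1-o(1))\,U(y)^2-z^2/\lambda .$$

*Proof of Theorem 1.* **The adversary.** Let $k=\lceil\log^2n\rceil$, $\zeta=k^{-3}$ and $H=\log(n/k^5)\sim\log n$. In the coordinate $u=\log\frac{x}{1-x}$, the measures
$$m_j=\delta_0+\tfrac\zeta2\,e^{(j+1)u-(k+2)u^+}\,du,\qquad j=0,\dots,k,$$
form a $\zeta$-ladder. Both $m_{j-1}(u\le-H/j)$ and $m_j(u\ge H/(k+1-j))$ are at least $\zeta e^{-H}/(2k)=k/(2n)$. In the coordinate $y=2x-1$, these two thresholds are $-a_j$ and $b_j$, where
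$$a_j=\tanh\frac{H}{2j},\qquad b_j=\tanh\frac{H}{2(k+1-j)}.$$
For large $n$ we have $a_j,b_j>\zeta$, so Lemma 3 applies with $p=k/(8n)$. The expert it provides satisfies $(y+a_j)(y-b_j)\ge0$ and $|\mathbb Ey|\le\zeta$. His gain is therefore positive and at least $a_jb_j-\zeta$.

Suppose $f$ guarantees a share $S\in(0,1]$. Lemmas 2 and 3 give a vector $q$ with
$$S\,a_jb_j\le1-4C_j(q)+O(k^{-3})\qquad(1\le j\le k).$$
Apply (2) with $g_j=j(k+1-j)$. Since $\sum_jg_j^2=O(k^5)$,
$$S\sum_jg_j^2a_jb_j\le\sum_{j=0}^k(k-2j)^2+O(k^2)=(1+o(1))\frac{k^3}{3}.$$
When $\min(j,k+1-j)\ge k^{3/4}$ we have $a_jb_j=(1-o(1))H^2/(4g_j)$. The sum of $g_j$ over these $j$ is $(1+o(1))k^3/6$. Hence $S\le(8+o(1))/H^2$.

**The aggregator.** Fix $\mathbf P$ and put $z=2\mu-1$ and $\sigma=2\omega-1$. Write $U,D$ for the realized tail scales, and set
$$A_+=\tfrac12(\mathbb E_1U-\mathbb E_0U),\qquad A_-=\tfrac12(\mathbb E_0D-\mathbb E_1D),\qquad A=A_++A_-.$$
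These are nonnegative by Lemma 1. We now regard $\nu_i,\nu_i^0,\nu_i^1$ as laws of $y_i$.

*Step 1: the tail scales respond to the state.* We claim that
$$\mathbb EU^2+\mathbb ED^2\le(1+o(1))A+o(1)z^2.\tag{4}$$
By (1), at a point $y>z$,
$$\frac{d\nu_i^0}{d\nu_i^1}(y)=\frac{(1-y)(1+z)}{(1+y)(1-z)}\le e^{-2(y-z)}.$$
Draw a profile $Y^1$ from state $1$, and independent uniform variables $V_i$ on $[0,1]$. Replace $Y^1_i$ whenever $Y_i^1>z$ and $V_i$ exceeds this likelihood ratio. Draw each replacement independently from the normalization of $(\nu_i^0-\nu_i^1)^+$, which lives below $z$. The resulting profile $Y^0$ has the law of the reports in state $0$.

For $0\le t\le1$, let $Y_i(t)=z$ if $V_i>e^{-2t(Y_i^1-z)^+}$, and let $Y_i(t)=Y^1_i$ otherwise. Then $Y^0\le Y(t)\le Y(0)=Y^1$. Given $Y^1$, the process $Y(t)$ is a finite Markov chain in which coordinate $i$ drops to $z$ at rate $2(Y_i(t)-z)^+$. By Lemma 4 and monotonicity,
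$$A_+\ge\tfrac12\mathbb E\big[U(Y(0))-U(Y(1))\big]=\int_0^1\mathbb E\,\Gamma(Y(t))\,dt\ge(1-o(1))\,\mathbb E_0U^2-z^2/\lambda.$$
Since $0\le U(Y^0)\le U(Y^1)\le1/\lambda$, we also have $\mathbb EU^2\le\mathbb E_1U^2\le\mathbb E_0U^2+4A_+/\lambda$. Exchanging the states gives the same bounds for $D$, and (4) follows.

*Step 2: a lower bound on the scheme's gain.* Let $\varphi=c(U-D)$, and let
$$\bar G=\frac1n\sum_i\mathbb Ey_i^2=z^2+r(1-z^2).$$
By convexity the average forecast gains at least $\bar G$. Hence
$$G(f_c,\mathbf P)\ge\bar G+2\,\mathbb E[(\sigma-\bar y)\varphi]-\mathbb E\varphi^2.$$
Since $|\varphi|\le2/\lambda$, this is at least $\bar G-O(1/\lambda)$. If $\bar G\ge\lambda^{-1/2}$, the gain exceeds $8/L^2$ for large $n$ and we are done. We may therefore assume $\bar G<\lambda^{-1/2}$, so that $z$ and $r$ are $o(1)$.

By Lemma 1, $\sigma-\bar y=(1-r)(\sigma-z)-2\xi$, where $\mathbb E(2\xi)^2\le\bar G/n$. Also $\mathbb E[(\sigma-z)\varphi]=c(1-z^2)A$. The Cauchy–Schwarz inequality gives
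$$G(f_c,\mathbf P)\ge(1-n^{-1/2})\bar G+2c(1-o(1))A-(1+n^{-1/2})\,\mathbb E\varphi^2.$$
Expanding $\varphi^2$ and using (4), we obtain
$$G(f_c,\mathbf P)\ge2c^2\,\mathbb E[UD]+(2c-c^2-o(1))A+(1-o(1))z^2.\tag{5}$$

*Step 3: an upper bound on each expert's gain.* Fix $i$. Let $w$ be independent of $y$ and have the law of $y_i-z$, so that $\mathbb Ew=0$.

Draw the other experts' reports from either one of the two states. By stochastic dominance, changing the law of report $i$ from $\nu_i^0$ to $\nu_i^1$ raises the mean of $U$ by at most $\mathbb E_1U-\mathbb E_0U=2A_+$. By (1), $\nu_i^1-\nu_i^0$ has density $2(y_i-z)/(1-z^2)$ with respect to $\nu_i$. Averaging over the two states and using $\mathbb Ew=0$, we get
$$\mathbb E\Big[w\big(U(y^{i\to z+w})-U(y^{i\to z})\big)\Big]\le A_+.$$
The integrand is nonnegative, and $U(y^{i\to z+w})\ge(z+w)/L$. Define the nonnegative variables
$$b=L\,U(y^{i\to z})-z,\qquad a=L\,D(y^{i\to z})+z.$$
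The last inequality and its mirror image imply
$$\mathbb E[w(w-b)^+]\le LA_+,\qquad \mathbb E[(-w)(-w-a)^+]\le LA_-.$$

Now write $w^2=ab+(b-a)w+(w-b)(w+a)$. The middle term has mean zero. The last term is positive only when $w>b$ or $w<-a$. In the first case it is at most $(1+\sqrt L)\,w(w-b)+a^2/\sqrt L$, and the second case is symmetric. Thus
$$\mathbb Ew^2\le\mathbb E[ab]+(1+\sqrt L)LA+L^{-1/2}\,\mathbb E[a^2+b^2].$$
By (3), $b\le LU+3|z|$ and $a\le LD+3|z|$. Together with (4), this yields
$$\mathbb Ey_i^2=z^2+\mathbb Ew^2\le L^2\,\mathbb E[UD]+O(L^{3/2})(A+z^2).\tag{6}$$

Multiply (6) by $2c^2/L^2$ and compare with (5). Since $2c-c^2>0$, the error term is absorbed for large $n$. Hence $G(f_c,\mathbf P)\ge2c^2\,\mathbb Ey_i^2/L^2$ for every $i$. Letting $c\uparrow2$ completes the proof. ∎

## 5 A Nearly Infallible Expert

The experts who determine the constant in Theorem 1 are weak. We now turn to the opposite situation.

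**Theorem 2.** *Fix $k\ge1$. If $\eta=\eta_n>0$ satisfies $n\eta^{k-1}\to\infty$ and $n\eta^k\to0$, then $W_n(\eta)\to v_k$. The first values are*
$$v_1=0,\qquad v_2=\tfrac18,\qquad v_3=3-2\sqrt2,\qquad v_4=\tfrac{25}{128}.$$

The optimal scheme uses only the average and the order of magnitude of one count. Given $0<t\le\frac12$ and $Q>1$ with $Q^k>n$, let $N=\#\{i:x_i>1-t\}$. Define the *level* $J\in\{0,\dots,k\}$ as the number of the thresholds $1,Q,\dots,Q^{k-1}$ that are at most $N$.

By Lemma 1 we can couple the forecasts in the two states so that the respective counts and levels satisfy $N^0\le N^1$ and $J^0\le J^1$. The next lemma says that the level usually rises strictly.

**Lemma 5.** *Let $B_1=\{N^1=0\}$ and $B_0=\{N^1<QN^0\}$. Outside $B_1$ we have $J^1\ge1$. Outside $B_0$ we have $J^0\le k-1$. Outside both we have $J^0<J^1$. Moreover,*
$$\mu\Pr(B_1)\le\ell_*/t,\qquad(1-\mu)\Pr(B_0)\le4Qt+2/Q.$$

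*Proof.* The claims about levels follow from the definition and $N^1\le n<Q^k$. For the best expert $i$, we have $\ell_*=\mathbb E[\omega(1-x_i)]\ge t\mu\Pr(B_1)$.

Let $M=\mathbb EN^1$. By (1), $(1-\mu)\mathbb EN^0\le\frac t{1-t}\mu M\le2tM$. If $M=0$, then $B_0$ is null. Otherwise Markov's inequality gives $(1-\mu)\Pr(N^0>M/(2Q))\le4Qt$. On the rest of $B_0$ we have $1\le N^0\le M/(2Q)$, so $M\ge2Q$ and $N^1<M/2$. Since $N^1$ is a sum of independent indicators, its variance is at most $M$. Chebyshev's inequality bounds the probability of this remaining event by $4/M\le2/Q$. ∎

The constant $v_k$ was defined using the prior $\frac12$. We also need to know that no other prior is harder. This is proved in Appendix B, where the listed values of $v_k$ are computed.

**Lemma 6.** *There are nondecreasing $1$-Lipschitz maps $h_0,\dots,h_k:[0,1]\to[0,1]$ such that*
$$(1-\mu)h_i(\mu)^2+\mu(1-h_j(\mu))^2\le v_k\qquad\text{for all }i<j\text{ and }\mu\in[0,1].$$

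*Proof of Theorem 2.* **The adversary.** For $\eta<\frac12$ and $0<\zeta\le1$, put $R=(1-\eta)/\eta$ and consider the $\zeta$-ladder
$$m_j=\delta_{1/2}+\tfrac\zeta2\big(R^{-j}\delta_\eta+R^{j-k}\delta_{1-\eta}\big).$$
On every rung, each of the forecasts $\eta$ and $1-\eta$ has probability at least $\zeta R^{1-k}/8\ge\zeta\eta^{k-1}/8$. An expert who never forecasts in $(\eta,1-\eta)$ has loss at most $\eta$. Lemmas 2 and 3 therefore give, for all $n$ and $k$,
$$W_n(\eta)\ge v_k-\zeta-\exp(-\zeta n\eta^{k-1}/8).\tag{7}$$
Taking $\zeta=(n\eta^{k-1})^{-1/2}$ shows that $\liminf W_n(\eta)\ge v_k$.

**The aggregator.** Take $Q=(2n)^{1/k}$, $t=\sqrt{\eta/Q}$ and $f=h_J(\bar x)$. By Lemma 1, $\bar x\le\mu+|\xi|$ in state $0$ and $\bar x\ge\mu-|\xi|$ in state $1$. Hence
$$\ell(f,\mathbf P)\le\mathbb E\big[(1-\mu)h_{J^0}(\mu)^2+\mu(1-h_{J^1}(\mu))^2\big]+2\,\mathbb E|\xi|.$$
By Lemmas 5 and 6, the first term in brackets is at most $v_k$ outside $B_0$. The second is at most $v_k$ outside $B_1$, and their sum is at most $v_k$ outside both events. The bracket is thus at most $v_k+\mu\mathbf 1_{B_1}+(1-\mu)\mathbf 1_{B_0}$. If $\ell_*\le\eta$, it follows that
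$$\ell(f,\mathbf P)\le v_k+5\sqrt{Q\eta}+2/Q+n^{-1/2}.$$
This tends to $v_k$ because $n\eta^k\to0$. ∎

## 6 Regret Against the Best Expert

An adversary who maximizes regret faces a trade-off. A more accurate expert is a harder benchmark, but he can be hidden only in a shorter ladder.

**Theorem 3.**
$$R_n=\frac14-(\pi^2+o(1))\Big(\frac{\log\log n}{\log n}\Big)^2 .$$

*Proof.* **The adversary.** For $g_j=\sin\frac{\pi j}{k+1}$ we have $\sum_j(g_{j+1}-g_j)^2=4\sin^2\frac{\pi}{2k+2}\sum_jg_j^2$. So (2) gives
$$v_k\ge\frac14-\frac{\pi^2}{4(k+1)^2}.$$
Let $\eta=\zeta=(\log n)^{-2}$ and $k=\lfloor\log n/(2\log\log n)\rfloor-1$. Then $\zeta n\eta^{k-1}\ge\log^2n$, and (7) yields
$$R_n\ge W_n(\eta)-\eta\ge\frac14-\frac{\pi^2}{4(k+1)^2}-O\big((\log n)^{-2}\big).$$
This is the required lower bound.

**The aggregator.** Fix $\theta\in(0,\pi/2)$ and $\rho\in(0,1)$. Let $k\ge2$ be the least integer for which $Q=k^2/\log k$ satisfies $Q^k>n$. Then $k\sim\log n/(2\log\log n)$. Put
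$$b=\frac{\rho\theta}{k},\qquad \varphi_j=b\tan\Big(\Big(\frac{2j}k-1\Big)\theta\Big),\qquad K=\frac{b^2}{\cos^2\theta},\qquad t=4K.$$
Thus $b^2+\varphi_j^2\le K=O(k^{-2})$. We use the scheme $f=\bar x+\varphi_J$, where $J$ is the level defined in Section 5.

As a function of real $j$, $\varphi_j$ has derivative $\frac2\rho(b^2+\varphi_j^2)$. This derivative changes by a factor $1+O(1/k)$ over a unit step. Hence, for large $n$,
$$(\tfrac12-2K)(\varphi_j-\varphi_i)\ge b^2+\max(\varphi_i^2,\varphi_j^2)\qquad(0\le i<j\le k).\tag{8}$$
With $s=1-r$, Lemma 1 gives
$$\ell(f,\mathbf P)\le s^2\mu(1-\mu)+\mathbb E\Big[\max(\varphi_{J^0}^2,\varphi_{J^1}^2)-2s\mu(1-\mu)(\varphi_{J^1}-\varphi_{J^0})\Big]+O(n^{-1/2}).$$
Since $J^0\le J^1$, the bracket never exceeds $K-b^2$. So if $s^2\mu(1-\mu)\le\frac14-K$, the loss is at most $\frac14-b^2+O(n^{-1/2})$.

Otherwise $2s\mu(1-\mu)>\frac12-2K$, and $\mu\in[\frac14,\frac34]$ for large $n$. By (8), the bracket is at most $-b^2$ whenever $J^0<J^1$. Therefore
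$$\ell(f,\mathbf P)\le\tfrac14-b^2+K\Pr(B_1)+K\Pr(B_0)+O(n^{-1/2}).$$
Lemma 5 gives $K\Pr(B_1)\le4K\ell_*/t=\ell_*$ and $\Pr(B_0)\le16Qt+8/Q=o(1)$.

In both cases,
$$\ell(f,\mathbf P)-\ell_*\le\tfrac14-b^2+o(k^{-2})=\tfrac14-(4\rho^2\theta^2+o(1))\Big(\frac{\log\log n}{\log n}\Big)^2.$$
Let $\rho\uparrow1$ and $\theta\uparrow\pi/2$. ∎

## 7 Discussion

### 7.1 Knowledge of the prior

An aggregator who knows the prior exactly can compute the omniscient forecast by Bayes' rule, and so does at least as well as every expert. In all our lower bounds, however, the priors tend to $\frac12$. The three theorems therefore remain true, with the same constants, if she is told that the prior lies in any fixed neighborhood of $\frac12$.

### 7.2 Extensions

Our results are asymptotic. The error terms in Theorems 1 and 3 decay slowly, and we do not determine the optimal schemes for small crowds. We measure gain against the forecast $\frac12$, which an ignorant aggregator can actually make, whereas Neyman and Roughgarden measure it against the prior. Theorem 1 makes no claim about that variant. Other scoring rules and larger state spaces also remain open.

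## A Proof of Lemma 4

Let $u=U(y)$, and take $n$ large enough that $\lambda\ge1$. If $u\le|z|/\sqrt\lambda$, the claim follows from $\Gamma\ge0$. Otherwise $u>0$, and the constraint defining $U$ holds with equality. Put
$$t_i=y_i^+/u,\qquad p_i=e^{t_i-L},\qquad T=\sum_ip_it_i,\qquad s=z^+/u<\sqrt\lambda,\qquad p'=e^{2s-L}.$$
Then $(p_i)$ is a probability vector and $0\le t_i\le L$. Its entropy is $L-T\le\log n$, so $T\ge\lambda$. By Jensen's inequality, $\sum_it_i\le n\lambda$.

Fix $i$ with $p_i>p'$, and let
$$\varepsilon=e^{-1/\lambda}(p_i-p')/T\le1/\lambda,\qquad d=p_it_i/T\in[0,1].$$
Since $L=t_i+\log(1/p_i)$ and $p_i\log(1/p_i)\le1$, we have $\varepsilon L\le p_iL/T\le d+1/\lambda$. The inequalities $e^a-1\le ae^a$ and $(1-d)e^d\le1$ now give
$$\sum_{j\ne i}p_j(e^{\varepsilon t_j}-1)\le\varepsilon T(1-d)e^{\varepsilon L}\le\varepsilon Te^{1/\lambda}=p_i-p'.$$
Consequently
$$\sum_{j\ne i}e^{(1+\varepsilon)t_j-L}+e^{(1+\varepsilon)s-L}\le(1-p_i)+(p_i-p')+p'=1.$$
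This says that $U(y^{i\to z})\le u/(1+\varepsilon)$. Hence
$$U(y)-U(y^{i\to z})\ge u\,e^{-2/\lambda}(p_i-p')/T.$$
Also $t_i>2s$, so $y_i-z\ge u(t_i-s)>0$. Summing over all such $i$,
$$\Gamma(y)\ge\frac{u^2e^{-2/\lambda}}T\sum_i(t_i-s)(p_i-p')^+\ge\frac{u^2e^{-2/\lambda}}T\,(T-np'\lambda-s).$$
Finally, $np'=e^{2s-\lambda}$ and $T\ge\lambda$. The right side is therefore at least
$$u^2e^{-2/\lambda}\big(1-e^{2\sqrt\lambda-\lambda}-\lambda^{-1/2}\big)=(1-o(1))u^2.\qquad∎$$

## B Proof of Lemma 6

We first describe a minimizer in the definition of $v_k$. The function $\max_jC_j$ is convex and invariant under $q_j\mapsto1-q_{k-j}$. So it has a minimizer with $q_{k-j}=1-q_j$, and we may take $q_0=0$ and $q_k=1$. The constant vector $\frac12$ shows that $v_k\le\frac14$, which forces $\frac14<q_j<\frac34$ for $0<j<k$.

All the terms $C_j(q)$ equal $v_k$. Indeed, suppose one were smaller. A small change in the coordinate it shares with a neighboring term would put both below $v_k$, and repeating this would contradict minimality. Thus $q_j=1-(2v_k-q_{j-1}^2)^{1/2}$. This recursion is increasing and $q_1>q_0$, so $q$ is increasing.

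For $k=1,2,3,4$, these conditions give the vectors
$$(0,1),\qquad(0,\tfrac12,1),\qquad(0,\sqrt2-1,2-\sqrt2,1),\qquad(0,\tfrac38,\tfrac12,\tfrac58,1),$$
and hence the values in Theorem 2.

Next we choose slopes $\tau_j\in[0,1]$ so that $F_j(\mu)=q_j+\tau_j(\mu-\frac12)$ satisfies
$$(1-\mu)F_{j-1}(\mu)^2+\mu(1-F_j(\mu))^2\le v_k\qquad(1\le j\le k).\tag{9}$$
Write $a=q_{j-1}$, $b=1-q_j$, $\tau=\tau_{j-1}$, $\tau'=\tau_j$ and $u=\mu-\frac12$. The left side of (9) equals
$$v_k+u\,[\,b^2-a^2+a\tau-b\tau'\,]+u^2\,[\,(1-\mu)\tau^2+\mu\tau'^2-2a\tau-2b\tau'\,].$$
Set $\tau_0=0$. For $1\le j\le k/2$, choose $\tau_j$ to make the first bracket vanish. Define the remaining slopes by $\tau_{k-j}=\tau_j$.

For $j\le k/2$ we have $a\le1-b\le\frac12\le b$, and so $a(1-a)\le b(1-b)$. If $\tau\in[0,1]$, then
$$a\tau\le b\tau'\le b^2-a^2+a\le b.$$
By induction all slopes lie in $[0,1]$, and $\tau'^2\le2b\tau'$. Either $\tau=0$ or $a>\frac14$, so also $\tau^2\le4a\tau\le2a\tau+2b\tau'$. The second bracket is therefore nonpositive.

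If $k$ is odd and $j=(k+1)/2$, then $a=b$ and $\tau=\tau'$. The first bracket vanishes, and the second is $\tau^2-4a\tau\le0$. The remaining cases of (9) follow from $F_{k-j}(\mu)=1-F_j(1-\mu)$.

Truncate each $F_j$ to $[0,1]$, which preserves (9), and let $h_j=\max_{i\le j}F_i$. These maps are nondecreasing and $1$-Lipschitz. If $i<j$, then $h_i(\mu)=F_{i'}(\mu)$ for some $i'\le i$, while $h_j(\mu)\ge F_{i'+1}(\mu)$. The lemma follows from (9). ∎
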